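# A short convergence proof for the spectral three-term conjugate descent method for monotone equations with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abubakar, Rilwan, Yimer, Ibrahim and Ahmed showed that $\liminf\|F(x_k)\|=0$ along any infinite sequence generated by their three conjugate descent projection methods, provided that $F$ is monotone, Lipschitz continuous and has a zero in the closed convex feasible set. This note gives a short, self-contained proof that treats the three methods together. If the residuals stayed away from zero, one fixed step size would pass the line search at every iteration, and this is incompatible with the basic projection inequality. The argument uses no step size estimate, no rejected trial step and no subsequence. It also needs only continuity of $F$ in place of Lipschitz continuity.

**MSC:** 65K05; 90C52; 90C56

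**Keywords:** Monotone equations, Conjugate descent, Projection method, Global convergence

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex. We consider the problem

$$F(x)=0,\qquad x\in\Omega. \tag{1.1}$$

Many derivative-free methods for (1.1) rest on the hyperplane projection technique of Solodov and Svaiter [1]. A line search from $x_k$ along a direction $d_k$ produces a point $z_k=x_k+\alpha_kd_k$. The iterate $x_k$ is then projected onto the hyperplane through $z_k$ with normal $F(z_k)$, and the result is projected onto $\Omega$. The direction is usually designed to satisfy the sufficient descent condition

$$-F(x_k)^Td_k\ge\delta\|F(x_k)\|^2,\qquad\delta>0. \tag{1.2}$$

Ahookhosh et al. [2] built such directions from the Polak–Ribière–Polyak parameter, and Papp and Rapajić [3] from the Fletcher–Reeves parameter. Abubakar et al. [4] did the same with the conjugate descent parameter and obtained three directions, called M3TCD1, M3TCD2 and M3TCD3. Their main result [4, Theorem 2.6] is that $\liminf\|F(x_k)\|=0$ when $F$ is also Lipschitz continuous and (1.1) has a solution. Its proof combines a lower bound for $\alpha_k$, derived from the Lipschitz condition, with a separate norm estimate for each direction.

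For other directions, the Lipschitz condition is known to be unnecessary; see Feng et al. [5]. The shortest arguments of this kind that we know are those of Jin et al. [6, Theorem 4.1] and Hamiss et al. [7, Theorem 1]. They assume that the residuals stay away from zero, deduce that $\alpha_k\to0$, and pass to the limit along a subsequence in the inequality for the rejected step $\alpha_k/\rho$, where $\rho$ is the backtracking factor. General frameworks for these methods are studied in [8, 9].

The proof given here is organized around the single number

$$t_k=-F(x_k)^Td_k .$$

This number is the only denominator in the formula for $d_{k+1}$. It is also the margin by which the line search inequality holds at step size zero. A positive lower bound for $t_k$ therefore makes one step size acceptable at all iterations, whereas the projection step forces $\alpha_kt_k\to0$.

The tools are not new. Lemma 2.2 is the descent property of [4], with a shorter computation. Lemma 2.3 adapts a classical idea from the analysis of Armijo's rule, namely that backtracking succeeds uniformly on compact sets away from stationary points (compare [10, 11]). Lemma 2.5 is the inequality of [1], in essentially the form of [7, Lemma 9]. All three are proved in full below, and our contribution is the short route from them to the theorem.

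Section 2 contains the algorithm and the complete proof. Section 3 compares the proof with the earlier ones, and Section 4 concludes.

## 2. Algorithm and convergence analysis

We first fix the notation and recall the method of [4].

**Definition 2.1.** For $x\in\mathbb R^n$, the projection $P_\Omega[x]$ is the point of $\Omega$ nearest to $x$ in the Euclidean norm.

We use the standard fact that $\|P_\Omega[x]-y\|\le\|x-y\|$ for all $x\in\mathbb R^n$ and $y\in\Omega$. The assumptions of [4] are the following.

- $(K_1)$ $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in\mathbb R^n$.
- $(K_2)$ $F$ is Lipschitz continuous on $\mathbb R^n$.
- $(K_3)$ Problem (1.1) has a solution.

Throughout, $F$ is continuous. Assumption $(K_2)$ will not be used.

Write $F_k=F(x_k)$, $w_k=\alpha_kd_k$ and $t_k=-F_k^Td_k$. The directions of [4] are $d_0=-F_0$ and

$$d_k=-(1+\lambda_k)F_k+\beta_kw_{k-1},\qquad\beta_k=\frac{\|F_k\|^2}{t_{k-1}},\qquad k\ge1, \tag{2.1}$$

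where, for M3TCD1, M3TCD2 and M3TCD3 respectively,

$$\lambda_k=\frac{F_k^Tw_{k-1}}{t_{k-1}},\qquad
\lambda_k=\frac{\|F_k\|^2\|w_{k-1}\|^2}{t_{k-1}^2},\qquad
\lambda_k=\frac{F_k^Tw_{k-1}}{t_{k-1}}+\frac{\|F_k\|^2}{t_{k-1}^2}. \tag{2.2}$$

We express the line search through the continuous function

$$\varphi(x,d,\alpha)=-F(x+\alpha d)^Td-\sigma\alpha\|F(x+\alpha d)\|\,\|d\|^2 .$$

**Algorithm 1** ([4]).

**Step 0.** Choose $x_0\in\mathbb R^n$, $\sigma>0$, $\gamma>0$, $\rho\in(0,1)$, $Tol\ge0$ and one of the rules (2.2). Put $k=0$.

**Step 1.** Stop if $\|F_k\|\le Tol$.

**Step 2.** Form the direction $d_k$.

**Step 3.** Let $\alpha_k$ be the largest of the trial steps $\alpha=\gamma\rho^i$, $i=0,1,2,\dots$, for which $\varphi(x_k,d_k,\alpha)\ge0$.

**Step 4.** Put $z_k=x_k+w_k$. Stop if $z_k\in\Omega$ and $\|F(z_k)\|\le Tol$. Otherwise put

$$x_{k+1}=P_\Omega[x_k-\zeta_kF(z_k)],\qquad\zeta_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}.$$

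**Step 5.** Increase $k$ by one and return to Step 1.

As in [4], the convergence theorem concerns an infinite sequence generated by the algorithm. Along such a sequence $F_k\ne0$ by Step 1, and $F(z_k)\neq0$ because $\zeta_k$ is defined. Finite runs are discussed in Remark 2.8.

**Lemma 2.2.** *Each of the three directions satisfies $t_k\ge\frac34\|F_k\|^2$.*

*Proof.* We have $t_0=\|F_0\|^2$. For $k\ge1$ put $v=\beta_kw_{k-1}$, so that $t_k=\|F_k\|^2+\lambda_k\|F_k\|^2-F_k^Tv$. By (2.2), the term $\lambda_k\|F_k\|^2$ equals $F_k^Tv$, $\|v\|^2$ or $F_k^Tv+\beta_k^2$. Accordingly, $t_k$ equals

$$\|F_k\|^2,\qquad\tfrac34\|F_k\|^2+\|v-\tfrac12F_k\|^2\qquad\text{or}\qquad\|F_k\|^2+\beta_k^2.\qquad\blacksquare$$

**Lemma 2.3.** *Let $c>0$, and let $S$ be a bounded set of pairs $(x,d)$ satisfying $-F(x)^Td\ge c$. Then there is one trial step $\alpha=\gamma\rho^i$ such that $\varphi(x,d,\alpha)>0$ for all $(x,d)\in S$.*

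*Proof.* On $S$ we have $\varphi(x,d,0)=-F(x)^Td\ge c$. Since $\varphi$ is uniformly continuous on the compact set $\overline S\times[0,\gamma]$, every sufficiently small $\alpha>0$ gives $\varphi(x,d,\alpha)\ge c/2$ on all of $S$. ∎

**Remark 2.4.** By Lemma 2.2 and Step 1, each $t_k$ is positive, so the next direction is defined. Lemma 2.3, applied to the single pair $(x_k,d_k)$, shows that Step 3 terminates.

**Lemma 2.5.** *Suppose that $(K_1)$ holds, that $\bar x$ solves (1.1), and that Algorithm 1 generates an infinite sequence. Then*

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\sigma^2\|w_k\|^4. \tag{2.3}$$

*In particular, $\{x_k\}$ is bounded and $w_k\to0$.*

*Proof.* Put $e=F(z_k)/\|F(z_k)\|$ and $h=e^T(x_k-z_k)$, so that $x_{k+1}=P_\Omega[x_k-he]$. Multiplying $\varphi(x_k,d_k,\alpha_k)\ge0$ by $\alpha_k/\|F(z_k)\|$ gives $h\ge\sigma\|w_k\|^2$. Since $F(\bar x)=0$, monotonicity gives $e^T(z_k-\bar x)\ge0$, that is, $e^T(x_k-\bar x)\ge h$. Hence

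$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-2h\,e^T(x_k-\bar x)+h^2\le\|x_k-\bar x\|^2-h^2,$$

and (2.3) follows. Thus $\|x_k-\bar x\|^2$ decreases to a limit, and its successive differences tend to zero. This proves the last two claims. ∎

**Theorem 2.6.** *Let $F$ be continuous, and suppose that $(K_1)$ and $(K_3)$ hold. If Algorithm 1, with any of the three directions, generates an infinite sequence $\{x_k\}$, then*

$$\liminf_{k\to\infty}\|F(x_k)\|=0.$$

*Proof.* Suppose not. Since no $F_k$ vanishes, Lemma 2.2 gives $c>0$ such that $t_k\ge c$ for all $k$.

By (2.1) and (2.2), for $k\ge1$ the vector $d_k$ is a fixed polynomial function of $F_k$, $w_{k-1}$ and $1/t_{k-1}$. The first two are bounded by Lemma 2.5 and the continuity of $F$, and the third lies in $(0,1/c]$. So the pairs $(x_k,d_k)$ form a bounded set.

By Lemma 2.3, one trial step $\alpha$ passes the test of Step 3 for every $k$. Hence $\alpha_k\ge\alpha$ for every $k$, and

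$$0<\alpha c\le\alpha_kt_k=-F_k^Tw_k\longrightarrow0,$$

a contradiction. ∎

Lipschitz maps are continuous, so Theorem 2.6 contains [4, Theorem 2.6], for all starting points and parameter values. The usual final step of [1] upgrades it to convergence of the iterates.

**Corollary 2.7.** *Under the hypotheses of Theorem 2.6, $\{x_k\}$ converges to a solution of (1.1).*

*Proof.* The sequence is bounded and lies in the closed set $\Omega$ for $k\ge1$. By Theorem 2.6 and continuity, it has a cluster point $x^*\in\Omega$ with $F(x^*)=0$. By (2.3) with $\bar x=x^*$, the distances $\|x_k-x^*\|$ are nonincreasing, so they tend to zero. ∎

**Remark 2.8.** For $Tol>0$, Theorem 2.6 says that the algorithm cannot run forever. As formulated in [4], however, the algorithm can also break down, because $\zeta_k$ is undefined when $F(z_k)=0$ and $z_k\notin\Omega$. For example, take $F(a,b)=(a,0)$, $\Omega=\{(a,b):a=b\}$, $x_0=(1,1)$, $\gamma=1$ and $Tol<1$. Then $z_0=(0,1)$ is such a point.

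Requiring $\varphi>0$ in Step 3 removes this possibility, since it forces $F(z_k)\ne0$. Lemma 2.3 already provides the strict inequality, so all the proofs above apply unchanged to that variant.

## 3. Comparison with earlier proofs

The proofs in [4, 6, 7] and the present one all argue by contradiction from sufficient descent and a projection inequality. They differ in the work that remains after these two facts.

The proof in [4] continues with four groups of estimates, none of which is needed here.

1. It derives a lower bound for $\alpha_k$ from the rejected step and the Lipschitz constant [4, Lemma 2.4]. Uniform continuity of $\varphi$ takes its place.
2. It bounds $z_k$ and $F(z_k)$ [4, Lemma 2.5]. The factor $\|F(z_k)\|$ cancels in the proof of (2.3).
3. It bounds $\|d_k\|$ from above separately for each direction [4, (2.26)–(2.28)]. Here it is enough that a polynomial is bounded on bounded sets.
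4. It bounds $\|d_k\|$ from below [4, (2.25)]. The identity $\alpha_kt_k=-F_k^Tw_k$ makes this unnecessary.

The arguments in [6, Theorem 4.1] and [7, Theorem 1] also avoid the Lipschitz constant, and they also need bounded directions. In addition, they bound $\|d_k\|$ from below, deduce $\alpha_k\to0$, write out the failed test at $\alpha_k/\rho$, extract convergent subsequences of $\{x_k\}$ and $\{d_k\}$, and pass to the limit in two inequalities. In the present proof this whole chain is replaced by one application of Lemma 2.3. That lemma also supplies the termination of the line search, which every analysis needs.

The results of [6, 7] concern other directions. In particular, [6] assumes $\|d_k\|\le s\|F_k\|$ for a constant $s$, which is a very strong requirement for M3TCD3. It would give $\beta_k^2\le t_k\le s\|F_k\|^2$, and hence

$$\|F_k\|\le s^{1/2}\,t_{k-1}\le s^{3/2}\|F_{k-1}\|^2 .$$

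So it can hold along an infinite run of M3TCD3 only if the residuals converge quadratically. Our proof requires no such bound.

## 4. Conclusions

We have proved the convergence theorem of [4] for M3TCD1, M3TCD2 and M3TCD3 by a single argument. When $F$ is continuous and monotone and (1.1) is solvable, every infinite sequence generated by these methods converges to a solution. The formulas for the directions enter only through two properties: they satisfy (1.2), and they depend polynomially on $F_k$, $w_{k-1}$ and $1/t_{k-1}$. The same proof therefore covers Algorithm 1 with any other direction rule that has these two properties.
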